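\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsfonts,amsmath}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]

\newcommand{\T}{\mathcal{T}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{The distribution-free rate of input-output aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how fast the \textit{MixCobra} rule of Fischer and Mougeot catches up with the best of the $p$ machines it combines, when no regularity is assumed on the regression function or on the design. This rule is a kernel estimator with one bandwidth for the $d$-dimensional inputs and another for the predictions. It contains the \textit{Cobra} rule as a limiting case.

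We prove an oracle inequality with leading constant one, and a lower bound which holds for every data-driven choice of the two bandwidths. The worst-case excess risk decays polynomially in the sample size, but the exponent is exponentially small in an effective dimension $q$. Up to a factor polynomial in $q$, it equals $2^{-q}$ for the box kernel and $(3/4)^{q/2}$ for the Gaussian kernel. In both cases, this is the reciprocal of the constant in the covering lemma.

We also locate the point where the inputs stop being useful. If the machines have Lipschitz constant $n^s$, the effective dimension is $\min(d,p)$ for $s<1/d$, and $p$ for $s>1/d$.
\end{abstract}

\bigskip

\emph{Keywords: Regression estimation, aggregation, oracle inequality, covering lemma, lower bound.}\\

\emph{AMS classification: 62G08, 62G20}

\section{Introduction}

An aggregation method is usually judged by the amount by which its risk exceeds that of the best initial estimator, or machine. In bounded regression with $p$ machines and $n$ observations, suitable convex combinations keep this remainder of order $(\log p)/n$ for every distribution of the data (see \cite{Cat04}, and \cite{Tsy03} for optimal rates of aggregation).

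Consensus methods, which go back to \cite{Majid}, work differently. The \textit{Cobra} rule of \cite{Cobra} averages the outputs of those observations on which every machine predicts nearly the same value as at the query point. Its authors bound the remainder by a multiple of $n^{-2/(p+2)}$, and \cite{Has} gives the same rate for kernels with exponential tails, including the Gaussian one. Both results assume that the conditional mean of the output given the $p$ predictions is a Lipschitz function. Without this assumption, these papers show that the combined estimator is asymptotically as good as the best machine, but give no rate.

\cite{FM} add the distance between inputs to the weights, in order to limit the damage done by bad machines. They prove that the resulting rule, \textit{MixCobra}, is consistent, using a version of the covering lemma of \cite{DK}. They also suggest, with numerical support, that tuning the two bandwidths lets the rule rely on the predictions when the input dimension $d$ is large, and on the inputs when $p$ is large.

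Here, we determine what this tuning can guarantee. With the best possible bandwidths, how large is the remainder of \textit{MixCobra} in the worst case? It is not obvious that it tends to 0. A conditional mean cannot be estimated at a uniform rate \cite[Chapter 3]{GKKW}, so the usual bias-variance argument is not available. Moreover, a kernel smoother is not an orthogonal projection, and it can amplify the error of the best machine. The covering lemma only bounds this amplification by a constant.

We show that the remainder does tend to 0 polynomially, and that the covering constant governs the \emph{exponent}. For the upper bound, we prove that a given function can be amplified at some bandwidths, but hardly at all on average over a suitable random bandwidth. For the lower bound, we place one amplifying configuration at each scale, with slowly increasing amplitudes. To our knowledge, these are the first distribution-free rates for the remainder of these rules. They imply that, for large $p$, the Lipschitz assumption of \cite{Cobra} and \cite{Has} cannot be removed. They also confirm the trade-off suggested by \cite{FM} when the machines vary on a scale larger than the spacing $n^{-1/d}$ of the inputs, and show that it fails on smaller scales.

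Some ingredients come from analysis. \cite{Aldaz} identified the best uniform $L^1$ bound for averages over balls as a Besicovitch constant, equal to $2^q$ for cubes in $\R^q$. His extremal measure, a light atom surrounded by many mutually distant points, is the model for our configuration at one scale. A similar mechanism underlies the example of \cite{Preiss}, which makes nearest neighbor rules inconsistent in infinite dimension \citep{CG,CKP}. Our upper bound is in the spirit of Cotlar's almost orthogonality and of square function estimates for ergodic averages \citep{JOR}.

Section \ref{section:df} defines the remainder. The results and the main steps leading to them are given in Section \ref{section:main}. Section \ref{section:ccl} discusses remaining questions, and Section \ref{section:proof} contains the proofs.

\section{Notation and definition of the remainder}\label{section:df}

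Let $(X,Y)$ take its values in $[0,1]^d\times[0,1]$, let $\mu$ be the law of $X$, and let $\eta(x)=\E[Y|X=x]$. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$. The machines are measurable functions $r_1,\dots,r_p:[0,1]^d\to[0,1]$ which do not depend on this sample, and $\br=(r_1,\dots,r_p)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

In any dimension $q$, the kernel $K$ and the associated constant $R_q$ are given by one of the two lines
$$\begin{array}{lll}
\mbox{box kernel:}& K(z)=\I_{[-1,1]^q}(z),& R_q=2^q,\\[2pt]
\mbox{Gaussian kernel:}& K(z)=e^{-|z|^2/2},& R_q=(4/3)^{q/2}.
\end{array}$$
We set $K_h(z)=K(z/h)$ and $K_\infty=1$. For $\alpha,\beta\in(0,\infty]$, the \textit{MixCobra} estimator is
$$\T_n(x)=\frac{\sum_{i=1}^nY_i\,K_\alpha(X_i-x)K_\beta(\br(X_i)-\br(x))}{\sum_{i=1}^nK_\alpha(X_i-x)K_\beta(\br(X_i)-\br(x))},$$
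with $0/0=0$. For $\alpha=\infty$, this is the rule of \cite{Cobra} (box kernel) or of \cite{Has} (Gaussian kernel).

\begin{defi}
Let $\mathcal E(\alpha,\beta)=\|\T_n-\eta\|_\mu^2-\min_j\|r_j-\eta\|_\mu^2$. For $s\in[0,\infty]$, the remainder is
$$\Delta_n(s)=\sup\ \E\Big[\inf_{\alpha,\beta}\mathcal E(\alpha,\beta)\Big],$$
where the supremum is over all laws of $(X,Y)$ and all $n^s$-Lipschitz machines $r_1,\dots,r_p$. For $s=\infty$, the machines are arbitrary.
\end{defi}

Since the infimum is inside the expectation, a lower bound on $\Delta_n(s)$ applies to every way of selecting the bandwidths, including cross-validation. Our upper bound will need no selection at all: the bandwidth is drawn at random, independently of the data.

\begin{defi}\label{def:band}
Let $\kappa=c_0/(qR_q)$, where $c_0$ is a sufficiently small universal constant. For $0<h_0<h_1\le1$, let $\Pi_q(h_0,h_1)$ be the law of $t=\tau e^\xi$, where $\tau$ has density proportional to $\tau^{\kappa-1}$ on $[h_0,h_1]$, and $\xi$ is uniform on $[0,1]$ and independent of $\tau$.
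\end{defi}

Finally, if $\nu$ is a compactly supported probability measure on $\R^q$ and $z$ is in its support, we set
$$m_h(z)=\int K_h(z-y)\nu(dy),\qquad w_h(z,y)=\frac{K_h(z-y)}{m_h(z)},\qquad A_hf(z)=\int w_h(z,y)f(y)\nu(dy).$$
Norms without index, scalar products and adjoints refer to $L^2(\nu)$.

\section{Main results}\label{section:main}

\begin{theo}[Oracle inequality]\label{theo:oracle}
Let $t$ have law $\Pi_q(h_0,h_1)$ and be independent of the sample. Consider either of the following situations:
\begin{itemize}
\item $q=p$, $(\alpha,\beta)=(\infty,t)$, $\Lambda=1$, and $r_j$ is any of the machines;
\item $q=d$, $(\alpha,\beta)=(t,\infty)$, and $r_j$ is $\Lambda$-Lipschitz.
\end{itemize}
Then, for every law of $(X,Y)$,
$$\big(\E\|\T_n-\eta\|_\mu^2\big)^{1/2}\le\frac{\|r_j-\eta\|_\mu}{\sqrt{1-(h_0/h_1)^\kappa}}+C\sqrt q\,\Lambda h_1+\sqrt{\frac{C^q}{nh_0^q}}.$$
\end{theo}

The slowest contribution comes from the factor in the first term. The next result shows that it cannot be avoided.

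\begin{theo}[Rate of aggregation]\label{theo:rate}
Let $s\ne1/d$, and set
$$(q,\vartheta)=\begin{cases}(\min(d,p),\,1-sd)&\mbox{if }s<1/d\\(p,\,1)&\mbox{if }s>1/d.\end{cases}$$
There exists $n_0$, depending on $d,p,s$, such that for $n\ge n_0$,
$$n^{-C/(\sqrt q\,R_q)}\le\Delta_n(s)\le C\,n^{-c\vartheta/(q^2R_q)}.$$
The upper bound holds for every $n\geq 1$.
\end{theo}

\begin{rem}
For arbitrary machines and every $d\ge1$, the exponent is thus $2^{-p+O(\log p)}$ for the box kernel and $(\sqrt3/2)^{p+O(\log p)}$ for the Gaussian kernel. The same is true for \textit{Cobra} and its Gaussian version, since the upper bound is then attained with $\alpha=\infty$. The distribution in the lower bound depends on $n$, so there is no conflict with the consistency theorems of \cite{FM}.
\end{rem}

For Theorem \ref{theo:oracle}, let $Z=\br(X)$ in the first situation and $Z=X$ in the second. Let $\nu$ be the law of $Z$ and $\bar\eta(z)=\E[Y|Z=z]$. In both situations, $\T_n$ is a function of $Z$, and $r_j(X)=g(Z)$ for a $\Lambda$-Lipschitz function $g$. With $f=\bar\eta-g$, we have
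\begin{equation}\label{eq:dec}
\eta-\T_n=(\eta-\bar\eta)+(f-A_tf)+(g-A_tg)+(A_t\bar\eta-\T_n).
\end{equation}
The difficult term is the second one, because $f$ has no regularity. It is controlled by the following proposition.

\begin{pro}\label{prop:contr}
If $t$ has law $\Pi_q(h_0,h_1)$, then, for every $\nu$ and every $f\in L^2(\nu)$,
$$\E\|f-A_tf\|^2\le\frac{\|f\|^2}{1-(h_0/h_1)^\kappa}.$$
\end{pro}

Two lemmas are needed. The first is an explicit form of the covering lemma. The constant $R_q$ is the best possible: see \cite{Aldaz} for the box kernel, and take truncations of $\mathcal N(y,h^2I)$ for the Gaussian kernel.

\begin{lem}[Covering lemma]\label{lem:cov}
\begin{enumerate}
\item For all $h$ and $y$, $\int w_h(z,y)\nu(dz)\le R_q$. Consequently, $\|A_h\|^2\le R_q$.
\item For $t\ge h$ and all $y$, $\int K_t(z-y)m_h(z)^{-1}\nu(dz)\le(Ct/h)^q$. If $\nu$ is carried by $[0,1]^q$ and $h\le1$, then $\int m_h^{-1}d\nu\le(C/h)^q$.
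\end{enumerate}
\end{lem}

The second says that smoothing at a fine scale has little effect before or after smoothing at a random coarse scale. Given $\tau$, we write $\E_\tau$ for the average over $t\in[\tau,e\tau]$ with respect to $dt/t$.

\begin{lem}\label{lem:scales}
For all $h,\tau>0$ and $f\in L^2(\nu)$,
$$\E_\tau\|(I-A_h)A_tf\|^2+\E_\tau\|A_t(I-A_h)^*f\|^2\le C^q\min\big(1,\sqrt{h/\tau}\big)\|f\|^2.$$
\end{lem}

The lower bound is assembled from rescaled copies of a single configuration, which we call a star. Its loss at the critical bandwidths is exponentially larger than its gain at any other bandwidth.

\begin{lem}\label{lem:star}
Let $k$ be larger than a universal constant. Set $b=3/2$ for the box kernel and $b=1+k^{-1/2}$ for the Gaussian kernel. There exist a finitely supported probability measure $\pi$ on $\R^k$, whose support contains $0$ and has diameter at most $D=4\sqrt k$, and a nonzero $\varphi\in L^2(\pi)$ with $|\varphi|\le1$, such that, for $\nu=\pi$, the function
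$$\Phi(h)=\frac{\|\varphi-A_h\varphi\|^2}{\|\varphi\|^2}-1$$
satisfies $\Phi(h)\ge-\min(1,D^2/h^2)$ for every $h>0$, and $\Phi(h)\ge cR_k$ for $h\in[1,b]$.
\end{lem}

\section{Perspectives}\label{section:ccl}

The small exponent is due to the use of a common bandwidth for all machines. \cite{FM} mention the possibility of giving each machine its own bandwidth. One may then make all bandwidths infinite except that of the best machine, and Theorem \ref{theo:rate} with $p=1$ bounds the optimally tuned remainder by $Cn^{-c}$, whatever $d$ and $p$. In the worst case, this extension therefore removes the dependence of the exponent on the dimensions.

Theorem \ref{theo:rate} leaves a factor of order $q^{3/2}/\vartheta$ between the two exponents, and does not cover the critical value $s=1/d$. It would also be interesting to know whether the best covering constant gives the exponent for other kernels. For the Euclidean ball, this constant is a kissing number \citep{Aldaz}.

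\section{Proofs}\label{section:proof}

\subsection{Proof of the covering lemma \ref{lem:cov}}

\begin{enumerate}
\item For the box kernel, split $y+[-h,h]^q$ into $2^q$ cubes of side $h$. On each cube, $m_h$ is at least the measure of the cube, so each contributes at most 1.

For the Gaussian kernel, we use a weighted form of the inequality between spread and magnitude (see \cite{Will} and \cite{LM}). We may assume $h=1$ and $y=0$. The form $[\sigma,\sigma']=\iint K(z-z')\sigma(dz)\sigma'(dz')$ is positive semidefinite on finite signed measures. Let $u=\sqrt K/m_1$, $\sigma=u\nu$, $\sigma'=2^{q/2}\mathcal N(0,I)$, and $H=\int K m_1^{-1}d\nu<\infty$. Since $2u(z)u(z')\le u(z)^2+u(z')^2$, we have $[\sigma,\sigma]\le\int u^2m_1d\nu=H$. Since $K*\sigma'=\sqrt K$, we have $[\sigma,\sigma']=H$ and $[\sigma',\sigma']=(4/3)^{q/2}$. The Cauchy--Schwarz inequality gives $H^2\le HR_q$.

The bound on $\|A_h\|$ follows from $(A_hf)^2\le A_h(f^2)$.

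\item Partition $\R^q$ into cubes of side $h$. On such a cube $S$, $m_h\ge e^{-q/2}\nu(S)$, so that $\int_Sm_h^{-1}d\nu\le e^{q/2}$. As $K$ is a product of univariate kernels, $\sum_S\sup_{z\in S}K_t(z-y)\le(Ct/h)^q$. Finally, at most $(C/h)^q$ cubes meet $[0,1]^q$.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:scales}}

Let $\delta=\sqrt{h/\tau}$. The left-hand side is at most $8R_q^2\|f\|^2$, so we may assume $\delta\le1/(C_0q)$, for a large universal constant $C_0$. Write $I-A_h=N+\chi-B$, where
$$Nf(z)=\int_{|z-z'|\le\delta\tau}w_h(z,z')(f(z)-f(z'))\nu(dz'),\qquad Bf(z)=\int_{|z-z'|>\delta\tau}w_h(z,z')f(z')\nu(dz'),$$
and $\chi$ is multiplication by the function $\chi=B1\le1$.

\paragraph{The near part.}
Let $t_\pm=te^{\pm2\delta}$. If $|v|\le\delta t$, then
$$e^{-\delta}K_{t_-}(x)\le K_t(x+v)\le e^\delta K_{t_+}(x).$$
This is immediate for the box kernel. For the Gaussian kernel, it follows from
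$$(1-\delta)|x|^2-\delta t^2\le|x+v|^2\le(1+\delta)|x|^2+2\delta t^2.$$
Hence, if $t\geq\tau$ and $|x-x'|+|y-y'|\le\delta\tau$,
$$|w_t(x,y)-w_t(x',y')|\le o_t(x,y):=e^{2\delta}\frac{K_{t_+}(x-y)}{m_{t_-}(x)}-e^{-2\delta}\frac{K_{t_-}(x-y)}{m_{t_+}(x)}.$$
If $\psi\ge0$ is monotone, the integral $\E_\tau|\psi(t_+)-\psi(t_-)|$ telescopes and is at most $4\delta\sup_{[\tau/2,4\tau]}\psi$. We apply this to $t\mapsto K_t(x-y)$ and to $t\mapsto1/m_t(x)$, and get $\E_\tau o_t(x,y)\le C\delta K_{4\tau}(x-y)/m_{\tau/2}(x)$. By the covering lemma,
\begin{equation}\label{eq:osc}
\sup_y\E_\tau\int o_t(x,y)\nu(dx)\le C^q\delta.
\end{equation}
Since $\int|w_t(z,y)-w_t(z',y)|\nu(dy)\le2$, the Cauchy--Schwarz inequality gives
$$|NA_tf(z)|^2\le2\int o_t(z,y)f(y)^2\nu(dy).$$
Next, $A_tN^*f(x)=\langle Nw_t(x,\cdot),f\rangle$. The function $|Nw_t(x,\cdot)|$ is bounded by $o_t(x,\cdot)$, and its integral is at most $1+R_q$ by the covering lemma. Thus,
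$$|A_tN^*f(x)|^2\le(1+R_q)\int o_t(x,y)f(y)^2\nu(dy).$$
By \eqref{eq:osc}, both $\E_\tau\|NA_tf\|^2$ and $\E_\tau\|A_tN^*f\|^2$ are at most $C^q\delta\|f\|^2$.

\paragraph{The far part.}
For the box kernel, $B=0$ and $\chi=0$, because $\delta\tau=h/\delta\ge\sqrt q\,h$. For the Gaussian kernel, fix $t\in[\tau,e\tau]$ and let $\omega=e^{-1/(4\delta^2)}$. If $C_0$ is large enough, the covering lemma gives
\begin{equation}\label{eq:far}
\sup_y\ \omega\int\frac{K_{2t}(z-y)}{m_h(z)}\nu(dz)\le\omega\,(C/\delta^2)^q\le\delta.
\end{equation}
For $|v|>h/\delta$, we have $K_h(v)\le\omega e^{-|v|^2/(4h^2)}\le\omega K_{t/2}(v)$. Together with $(Bf)^2\le B(f^2)$ and \eqref{eq:far}, this yields $\|B\|^2\le\delta$. So $\|BA_t\|^2$ and $\|A_tB^*\|^2$ are at most $R_q\delta$.

We also obtain $\chi^2\le\chi\le\omega m_{t/2}/m_h$, whence
$$\|\chi A_tf\|^2\le\iint\chi(z)w_t(z,y)f(y)^2\nu(dy)\nu(dz)\le\delta\|f\|^2.$$
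Finally, $|x-y|^2\le\frac32|x-z|^2+3|z-y|^2$ implies $K_t(x-z)^{3/2}m_{t/2}(z)\le m_t(x)$. As $K_t^{1/4}=K_{2t}$, the Cauchy--Schwarz inequality and \eqref{eq:far} give
\begin{align*}
|A_t(\chi f)(x)|^2&\le\int\frac{K_t(x-z)^{7/4}\chi(z)^2}{m_t(x)}\nu(dz)\int\frac{K_{2t}(x-z)f(z)^2}{m_t(x)}\nu(dz)\\
&\le\delta\int\frac{K_{2t}(x-z)f(z)^2}{m_t(x)}\nu(dz).
\end{align*}
By the covering lemma, $\|A_t(\chi f)\|^2\le C^q\delta\|f\|^2$. This completes the proof.

\subsection{Proof of Proposition \ref{prop:contr}}

Let $L$ be the bounded nonnegative self-adjoint operator defined by
$$\|Lf\|^2=\int_{h_0}^\infty\|f-A_hf\|^2h^{-5/4}dh.$$
Its spectral decomposition will serve as a frequency decomposition adapted to $\nu$. Fix $\tau\ge h_0$ and set
$$Q=\tau^{1/8}L,\qquad W=\E_\tau[A_t^*A_t-A_t-A_t^*].$$
The operator $W$ is self-adjoint and, since $e^{1/4}\le2$,
\begin{equation}\label{eq:jackson}
\langle f,(W+I)f\rangle=\E_\tau\|f-A_tf\|^2\le\min\big(4R_q\|f\|^2,\,2\|Qf\|^2\big).
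\end{equation}
For any $f,f'$,
$$\langle f',(I-A_h)Wf\rangle=\E_\tau\langle A_t(I-A_h)^*f',(A_t-I)f\rangle-\E_\tau\langle f',(I-A_h)A_tf\rangle.$$
Lemma \ref{lem:scales} therefore gives $\|(I-A_h)W\|^2\le C^q\min(1,\sqrt{h/\tau})$. Integrating against $\tau^{1/4}h^{-5/4}dh$, we get $\|QW\|\le M$, where $M=C^q\ge2$. The self-adjoint operator $Q^{1/2}WQ^{1/2}$ has the same spectral radius as $QW$, so its norm is also at most $M$.

Write $f=f_0+f_1+f_2$, using the spectral projections of $Q$ on $[0,1/4]$, $(1/4,M]$ and $(M,\infty)$. By \eqref{eq:jackson} and the last two norm bounds,
\begin{align*}
\langle f_0+f_1,W(f_0+f_1)\rangle&\le\tfrac14\|f_0\|^2+8R_q\|f_1\|^2-\|f_0+f_1\|^2,\\
2\langle W(f_0+f_1),f_2\rangle&\le2M\|f_0+f_1\|\,\|Q^{-1}f_2\|\le\tfrac14\|f_0+f_1\|^2+4M^2\|Q^{-1}f_2\|^2,\\
\langle f_2,Wf_2\rangle&\le M\|Q^{-1/2}f_2\|^2.
\end{align*}
Adding these inequalities, we obtain
\begin{equation}\label{eq:F}
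\E_\tau\|f-A_tf\|^2-\|f\|^2\le\langle f,F(\tau^{1/8}L)f\rangle,\qquad F(x)=\begin{cases}-1/2&\mbox{if }x\le1/4\\8R_q&\mbox{if }1/4<x\le M\\5M/x&\mbox{if }x>M.\end{cases}
\end{equation}

It remains to average over $\tau$. Let $a=8\kappa$. Since $\log(4M)\le Cq$, we have, for $c_0$ small enough,
$$\int_0^\infty F(x)x^{a-1}dx\le-\frac{4^{-a}}{2a}+M^a\big(8R_q\log(4M)+10\big)\le0.$$
As $F$ is first negative and then positive, the integral over any interval $[0,y]$ is also nonpositive. A change of variables gives $\int_0^{h_1}F(\tau^{1/8}x)\tau^{\kappa-1}d\tau\le0$ for every $x\ge0$. Using $F\ge-1$ for $\tau\leq h_0$, we deduce that
$$\frac{\kappa}{h_1^\kappa-h_0^\kappa}\int_{h_0}^{h_1}F(\tau^{1/8}x)\tau^{\kappa-1}d\tau\le\frac{h_0^\kappa}{h_1^\kappa-h_0^\kappa}.$$
The operator $L$ does not depend on $\tau$. We may thus integrate this inequality in $x$ against the spectral measure of $L$ associated with $f$, and \eqref{eq:F} gives the result.

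\subsection{Proof of Lemma \ref{lem:star}}

Let $z^\star=(3,\dots,3)$ and $\varphi=\I_{\{0\}}-\I_{\{z^\star\}}$. The measure $\pi$ will give the same mass to $0$ and $z^\star$, and the rest of its support will lie in $\{|z|\le\sqrt k\}$. Clearly, $\Phi\ge-1$. If $h\ge D$, then $A_h\varphi=0$ for the box kernel, and $|A_h\varphi|\le\frac12(e^{D^2/(2h^2)}-1)\le D^2/(2h^2)$ for the Gaussian kernel. Since $\Phi(h)\ge-2\sup|A_h\varphi|$, the first bound follows.

For the box kernel, let $\pi$ be uniform on $\{-1,1\}^k\cup\{0,z^\star\}$. If $h\in[1,3/2]$, then $A_h\varphi=1/2$ on $\{-1,1\}^k$, so that $\Phi(h)\ge2^k/8-1$.

For the Gaussian kernel, let $\sigma$ be the restriction of $\mathcal N(0,I)$ to $S=\{2k/3\le|z|^2\le2k/3+1\}$, and let $\theta=k^{-1/2}2^{-k/2}e^{k/6}$. Stirling's formula, applied to the $\chi^2_k$ density, gives
$$\sigma(S)\ge ck^{-1/2}(2/3)^{k/2}e^{k/6}=c\,\theta R_k.$$
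Let $z\in S$, $h\in[1,b]$ and $x=h^{-2}$, so that $|x-1|\le2/\sqrt k$. Completing the square,
$$\int K_h(z-y)\sigma(dy)=(1+x)^{-k/2}\exp\Big(-\frac{x|z|^2}{2(1+x)}\Big)\mathbb P(\xi\in S),\qquad\xi\sim\mathcal N\Big(\frac{xz}{1+x},\frac I{1+x}\Big).$$
The $\chi^2_{k-1}$ density is bounded by $C/\sqrt k$. Conditioning on the component of $\xi$ along $z$, we get $\mathbb P(\xi\in S)\le C/\sqrt k$. Let $\psi(x)=\frac12\log(1+x)-\frac{x^2}{3(1+x)}$. We have $\psi(1)=\frac12\log2-\frac16$, $\psi'(1)=0$, and $|\psi''|\le2$ on $[0,1]$. Hence,
$$\frac{\int K_h(z-y)\sigma(dy)}{K_h(z)}\le Ck^{-1/2}e^{-k\psi(x)}\le C\theta.$$
By compactness, this remains true, with $2C$ instead of $C$, if $\sigma$ is replaced by a sufficiently fine discretization on $S$ with the same total mass. We do so, and take $\pi$ proportional to $\sigma+\theta\delta_0+\theta\delta_{z^\star}$. On $S$, we have $|z-z^\star|\ge2\sqrt k$, so that $K_h(z-z^\star)\le K_h(z)/2$ and $A_h\varphi(z)\ge c$. Thus $\Phi(h)\ge c\,\sigma(S)/\theta-1\ge cR_k$ for $k$ large.

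\subsection{Proof of Theorem \ref{theo:oracle} and of the upper bound in Theorem \ref{theo:rate}}

We bound the terms of \eqref{eq:dec}. The function $\eta-\bar\eta$ is orthogonal to all functions of $Z$. In particular, $\|\eta-\bar\eta\|_\mu^2+\|f\|^2=\|\eta-r_j\|_\mu^2$. By Proposition \ref{prop:contr}, the sum of the first two terms has mean square at most $\|\eta-r_j\|_\mu^2/(1-(h_0/h_1)^\kappa)$.

For the third term, $\|g-A_tg\|^2\le\Lambda^2H$, where $H=\iint w_t(z,y)|z-y|^2\nu(dy)\nu(dz)$. For the box kernel, $H\le qt^2$. For the Gaussian kernel, Jensen's inequality and the covering lemma give
$$\exp\Big(\frac{3H}{8t^2}\Big)\le\iint\frac{K_{2t}(z-y)}{m_t(z)}\nu(dz)\nu(dy)\le C^q.$$
In both cases, $H\le Cqh_1^2$.

For the last term, fix $t$ and $z$, and let $a=A_t\bar\eta(z)$ and $\xi_i=w_t(z,Z_i)$. Since $|\T_n-a|\le1$,
$$|\T_n-a|\le\Big|\frac1n\sum_{i=1}^n\xi_i(Y_i-a)\Big|+\Big|\frac1n\sum_{i=1}^n(\xi_i-1)\Big|.$$
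Both sums are centered, and $\E\xi_i^2\le1/m_t(z)\le1/m_{h_0}(z)$. So the mean square of this term is at most $4n^{-1}\int m_{h_0}^{-1}d\nu\le C^q/(nh_0^q)$. Minkowski's inequality proves Theorem \ref{theo:oracle}.

\medskip

For the upper bound in Theorem \ref{theo:rate}, we use the second situation with $\Lambda=n^s$ if $s<1/d$ and $d<p$, and the first situation otherwise. In both cases, $\Lambda^q\le n^{1-\vartheta}$. Take
$$h_0=\Lambda^{-1}n^{-\vartheta/(2q)},\qquad h_1=\Lambda^{-1}n^{-\vartheta/(4q)},\qquad\rho=(h_0/h_1)^\kappa=n^{-c_0\vartheta/(4q^2R_q)}.$$
If $\rho>1/2$, then $\Delta_n(s)\le1\le2\rho$. Otherwise, the last two terms in Theorem \ref{theo:oracle} are at most $C\sqrt q\,\rho^{1/\kappa}$ and $(C\rho^{1/\kappa})^q$. Both are at most $C\rho$, because $1/\kappa\ge q/c_0$. Choosing the best machine and squaring gives $\Delta_n(s)\le C\rho$.

\subsection{Proof of the lower bound in Theorem \ref{theo:rate}}

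If $X$ is constant, $Y$ is Bernoulli with parameter $1/2$, and all machines equal $1/2$, then $\T_n$ is the sample mean. Hence $\Delta_n(s)\ge1/(4n)$, which settles the case where $q$ is below any given universal constant.

From now on, $q$ is large. Let $k=q-1$, let $\pi,\varphi,b,D$ be as in Lemma \ref{lem:star}, and let $\Gamma=cR_k$ be the lower bound for $\Phi$ on $[1,b]$. Set
$$\lambda=1+\frac4\Gamma,\qquad\gamma=\frac{\log\lambda}{k\log b}\le\frac C{\sqrt q\,R_q},\qquad\e=n^{-\gamma}.$$
We may assume $k\ge21$, $\gamma\le1/25$, $\lambda\le b$ and $D^2/(b-1)\le\Gamma/4$. Since $\Delta_n(s)$ is nondecreasing in $s$, we may also assume $s<\infty$. We will show that $\Delta_n(s)\ge\e^{10}$. Below, $n$ is large, and $c'$, $C'$ and the constants in $O(\cdot)$ may depend on $d,p,s$.

\paragraph{The predictions.}
Let
$$J=\Big\lceil\frac{\log n}{k\log b}\Big\rceil,\qquad\beta_j=\e b^{-j},\qquad a_j=\e^4\lambda^{j/2}\qquad(0\le j\le J).$$
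Then $\beta_J\le\e n^{-1/k}$, and $a_j\le\e^3$ because $\lambda^J\le\lambda/\e$. Choose $z_0,\dots,z_J\in[1/4,3/4]^k$ at mutual distances at least $c'/J$. The star $\pi_j$ is the image of $\pi$ by $y\mapsto z_j+\beta_jy$. Moving the $z_j$ slightly, we ensure that the stars avoid the grid $\mathcal Z=\{1/n,2/n,\dots,1\}^k$. Define $\zeta(z_j+\beta_jy)=a_j\varphi(y)$ on the $j$-th star, and $\zeta=0$ on $\mathcal Z$.

Let $Z$ have law
$$\nu=\frac12\,\mathcal U(\mathcal Z)+\frac1{2(J+1)}\sum_{j=0}^J\pi_j,$$
where $\mathcal U$ denotes the uniform law. Let $V$ be independent of $Z$ and uniform on $\{1/2-\ell,1/2+\ell\}$, with $\ell=\e^2/8$. Given $(V,Z)$, the output $Y$ is Bernoulli with parameter $\eta=V+\zeta(Z)$. The first machine will be $V$, whose risk is at most $\e^6$.

\paragraph{The inputs.}
Suppose first that $s>1/d$, so that $q=p$, and set $d_0=d$. Let $U$ be independent of $(V,Z,Y)$ and uniform on the regular grid of $(0,1]^d$ with $N=\lfloor n^s\rfloor^d$ sites. Let $P$ be the law of $(U,V,Z,Y)$. Under $P$, the predictions are not functions of the input. We therefore attach to each site $u$ an independent copy $(V_u,Z_u)$ of $(V,Z)$, called its mark, and set $\br(u)=(V_u,Z_u)$. Each machine is $n^s$-Lipschitz on the grid, and extends to a $[0,1]$-valued function on $[0,1]^d$ with the same constant. We take $X$ uniform on the grid and $Y$ Bernoulli with parameter $V_X+\zeta(Z_X)$. Let $P'$ be the law of $(X,\br(X),Y)$ given the marks.

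If $s<1/d$, take $X=(V,Z,0,\dots,0)$, $r_j(x)=x_j$ for $j\le q$, and $r_j=0$ for $j>q$. The two kernels then merge into one, with bandwidth $\min(\alpha,\beta)$ or $(\alpha^{-2}+\beta^{-2})^{-1/2}$, which we rename $\beta$. We treat this case together with the previous one by setting $d_0=0$ and $P'=P$, and omitting $U$, $\alpha$ and the marks.

In both cases, $\T_n$ at a query point $(u,v,z)$ is the ratio $P_n(YG)/P_n(G)$, where $P_n$ is the empirical measure and
$$G=K_\alpha(U-u)K_\beta(V-v)K_\beta(Z-z).$$
We claim that, with probability $1-O(1/n)$ over the marks and the sample,
\begin{equation}\label{eq:claim}
\mathcal E(\alpha,\beta)\ge\e^9\quad\mbox{for all }\alpha,\beta.
\end{equation}
Since $\mathcal E\ge-1$, this gives $\E\inf\mathcal E\ge\e^{10}$ for some realization of the marks, as required.

We will use the following deviation bounds. Fix a family of $n^{O(1)}$ subsets of the support of $P$. By Bernstein's inequality, applied first to the marks and then to the sample, with probability $1-O(1/n)$ every set $S$ of the family satisfies
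\begin{equation}\label{eq:dev}
|P'(S)-P(S)|\le C'\Big(\sqrt{\frac{P(S)\log n}N}+\frac{\log n}N\Big),\qquad|P_n(S)-P(S)|\le C'\Big(\sqrt{\frac{P(S)\log n}n}+\frac{\log n}n\Big),
\end{equation}
the first difference being zero if $d_0=0$. The support of $P$ has $n^{O(1)}$ points. For a given query point, a set $\{G>x\}$ is a half-plane or a quadrant in terms of the input distance and the prediction distance. So there are only $n^{O(1)}$ such sets, over all query points, bandwidths and levels. We include in the family these sets, their intersections with $\{Y=1\}$, the sets $\{V=v,Z=z\}$, and the intersections of $\{V=v\}$ with the cores defined below.

\paragraph{Case 1: narrow windows.}
Suppose that $n(\alpha\log n\wedge1)^{d_0}(\beta\log n\wedge1)^k\le1$. Choose $\rho\ge\log n$ such that $n(\rho\alpha\wedge1)^{d_0}(\rho\beta\wedge1)^k=1$. Partition the $(u,z)$-space $(0,1]^{d_0+k}$ into congruent cells, cutting each $u$-axis into $\lceil1/(\rho\alpha\wedge1)\rceil$ pieces and each $z$-axis into $\lceil1/(\rho\beta\wedge1)\rceil$ pieces. There are between $n$ and $C'n$ cells, and only $O(n^2)$ partitions can occur. The core of a cell is its concentric copy with ratio $1/(20\sqrt{d_0+k})$.

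The sides of a core are at least $c'n^{-1/d}$ in the $u$-directions and $c'n^{-1/k}$ in the $z$-directions, which is much larger than the meshes of the two grids. So each core, intersected with $\{V=v\}$, has $P$-mass at least $c'/n$. The same holds for $P'$ by \eqref{eq:dev}, since $N/(n\log n)\to\infty$ when $s>1/d$.

Fix marks with this property. Call a cell good if it contains exactly one observation, and this observation lies in the core. At least half of the cells have $P'$-mass at most $2/n$, and each of these is good with probability at least $c'(1-2/n)^{n-1}$. Changing one observation changes the number of good cells by at most 2. By McDiarmid's inequality, with probability $1-O(1/n)$, all the partitions have at least $c'n$ good cells.

Consider a query point in the core of a good cell, with the same value of $V$ as the observation in that cell. In the coordinates $(u/\alpha,z/\beta)$, all sides of the cell are at most $\rho$, and those in directions that were cut are at least $\rho/2$. Hence this observation is within distance $\rho/20$ of the query point, while every other observation differs from the query point by at least $\rho/5$ in some coordinate. For the box kernel, it follows that $\T_n\in\{0,1\}$. For the Gaussian kernel, the other observations have total relative weight at most $ne^{-\rho^2/60}=o(1)$. Since $\eta=1/2+o(1)$, we get $|\T_n-\eta|\ge1/4$ on a set of $P'$-mass at least $c'$. Thus $\mathcal E\ge c'-\e^6\geq\e^9$.

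\medskip

In the two remaining cases, we may assume that
\begin{equation}\label{eq:wide}
n(\alpha\wedge1)^{d_0}(\beta\wedge1)^k\ge(\log n)^{-d_0-k}.
\end{equation}
In particular, $\beta\ge\beta_J$, and $\alpha\ge n^{-2}$ if $d_0=d$.

\paragraph{Case 2: $\beta\ge\e$.}
Switch the value of $v$ at the query point. For the box kernel, $\T_n$ does not change, because $2\ell\le\beta$. For the Gaussian kernel, each weight is multiplied by $e^{\pm2\ell^2/\beta^2}$, so $\T_n$ changes by at most $e^{4\ell^2/\e^2}-1\le\ell$. On the other hand, $\eta$ changes by $2\ell$. Therefore, for every $(u,z)$, at least one of the two values of $v$ gives $|\T_n-\eta|\ge\ell/2$. If $d_0=0$, the risk is thus at least $\ell^2/8$.

If $d_0=d$, condition on the sample, on the marks of the sampled sites, and on all the $Z_u$. At the other sites, whose number is at least $N/2$, the $V_u$ remain independent and uniform. For fixed bandwidths, Hoeffding's inequality shows that, with probability at least $1-e^{-cN}$, the error is at least $\ell/2$ at $N/8$ sites or more. To make this uniform, note that only $n^{O(1)}$ pairs of bandwidths need to be distinguished for the box kernel. For the Gaussian kernel, $\T_n$ is a $C'$-Lipschitz function of $(\alpha^{-2},\beta^{-2})\in[0,n^4]\times[0,\e^{-2}]$, so a net of $n^{O(1)}$ pairs approximates it uniformly within $\ell/4$. By a union bound, with probability $1-O(1/n)$, all bandwidths of this case satisfy $\mathcal E\ge\ell^2/128-\e^6\ge\e^9$.

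\paragraph{Case 3: $\beta_J\le\beta<\e$.}
Consider a query point $(u,v,z)$, where $z=z_j+\beta_jy$ belongs to the $j$-th star. Since $\nu(\{z\})\ge c'/J$, inequality \eqref{eq:wide} gives
$$nP(G)\ge c'n(\alpha\wedge1)^{d_0}/J\ge\e^{-k}(\log n)^{-C'}.$$
Integrating \eqref{eq:dev} over the levels of $G$, we see that $|P_n(G)-P(G)|$ and $|P_n(YG)-P(YG)|$ are at most $C'(\sqrt{P(G)\log n/n}+\log n/n)$. As $k\ge21$,
$$\T_n(u,v,z)=\frac{P(YG)}{P(G)}+O(\e^{10})=\bar v+\frac{\int K_\beta(z'-z)\zeta(z')\nu(dz')}{\int K_\beta(z'-z)\nu(dz')}+O(\e^{10}),$$
where $\bar v=\E[VK_\beta(V-v)]/\E[K_\beta(V-v)]$. The second equality uses the independence of $U$, $V$ and $Z$ under $P$. The contribution of the $j$-th star to the last denominator is at least $c'/J$. That of the grid $\mathcal Z$ is $O(\e^k)$, and that of the other stars is at most $\exp(-c'/(J\e)^2)$. Writing $A^\pi_h$ for the smoother associated with $\pi$, we obtain
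$$\T_n-\eta=(\bar v-v)+a_j\big(A^\pi_{\beta/\beta_j}\varphi-\varphi\big)(y)+O(\e^{10}),$$
uniformly in the query point and the bandwidths.

Now, $\mathcal E\ge\int[(\T_n-\eta)^2-\zeta^2]dP'$, and the integrand is nonnegative outside the stars. On the stars, up to $O(\e^{10})$, it depends only on $(v,z)$, which takes $O(J)$ values. By \eqref{eq:dev}, replacing $P'$ by $P$ there costs $O(J\sqrt{\log n/n})=O(\e^{10})$. By symmetry, $\bar v-v$ has mean zero under $P$, so the cross term vanishes and
$$\mathcal E\ge\frac{\|\varphi\|_\pi^2\,\e^8}{2(J+1)}\sum_{j=0}^J\lambda^j\Phi(\beta/\beta_j)-O(\e^{10}).$$
Choose $i\in\{0,\dots,J\}$ such that $\beta/\beta_i\in[1,b]$. By Lemma \ref{lem:star}, the loss on the $i$-th star outweighs the gains on all coarser and finer stars:
$$\sum_{j=0}^J\lambda^j\Phi(\beta/\beta_j)\ge\lambda^i\Big(\Gamma-\sum_{l\ge1}\lambda^{-l}-D^2\sum_{l\ge1}\lambda^lb^{-2l}\Big)\ge\lambda^i\Big(\Gamma-\frac\Gamma4-\frac{D^2}{b-1}\Big)\ge\frac\Gamma2.$$
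Hence $\mathcal E\ge c'\e^8/\log n-O(\e^{10})\ge\e^9$. This proves \eqref{eq:claim}, and Theorem \ref{theo:rate}.

\begin{thebibliography}{99}

\bibitem[Aldaz(2019)]{Aldaz}
J.~M. Aldaz. A characterization of the uniform strong type $(1,1)$ bounds for averaging operators. arXiv:1902.11080, 2019.

\bibitem[Biau et~al.(2016)]{Cobra}
G.~Biau, A.~Fischer, B.~Guedj, and J.~D. Malley. COBRA: A combined regression strategy. \emph{Journal of Multivariate Analysis}, 146:18--28, 2016.

\bibitem[Catoni(2004)]{Cat04}
O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.

\bibitem[C\'erou and Guyader(2006)]{CG}
F.~C\'erou and A.~Guyader. Nearest neighbor classification in infinite dimension. \emph{ESAIM: Probability and Statistics}, 10:340--355, 2006.

\bibitem[Collins et~al.(2020)]{CKP}
B.~Collins, S.~Kumari, and V.~G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894, 2020.

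\bibitem[Devroye and Krzy\.zak(1989)]{DK}
L.~Devroye and A.~Krzy\.zak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. \emph{Journal of Statistical Planning and Inference}, 23:71--82, 1989.

\bibitem[Fischer and Mougeot(2019)]{FM}
A.~Fischer and M.~Mougeot. Aggregation using input-output trade-off. \emph{Journal of Statistical Planning and Inference}, 200:1--19, 2019. arXiv:1803.03166.

\bibitem[Gy\"orfi et~al.(2002)]{GKKW}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Has(2023)]{Has}
S.~Has. Gradient COBRA: A kernel-based consensual aggregation for regression. arXiv:2310.01173, 2023.

\bibitem[Jones et~al.(1996)]{JOR}
R.~L. Jones, I.~V. Ostrovskii, and J.~M. Rosenblatt. Square functions in ergodic theory. \emph{Ergodic Theory and Dynamical Systems}, 16:267--305, 1996.

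\bibitem[Leinster and Meckes(2016)]{LM}
T.~Leinster and M.~W. Meckes. Maximizing diversity in biology and beyond. \emph{Entropy}, 18:88, 2016.

\bibitem[Mojirsheibani(1999)]{Majid}
M.~Mojirsheibani. Combining classifiers via discretization. \emph{Journal of the American Statistical Association}, 94:600--609, 1999.

\bibitem[Preiss(1979)]{Preiss}
D.~Preiss. Invalid Vitali theorems. In \emph{Abstracta, 7th Winter School on Abstract Analysis}, pages 58--60, 1979.

\bibitem[Tsybakov(2003)]{Tsy03}
A.~B. Tsybakov. Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, pages 303--313. Springer, 2003.

\bibitem[Willerton(2015)]{Will}
S.~Willerton. Spread: a measure of the size of metric spaces. \emph{International Journal of Computational Geometry and Applications}, 25:207--225, 2015.

\end{thebibliography}

\end{document}
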